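# Random Rank Allocation Stops Colliding: Lock-in and Exact Regret in Distributed Cognitive Medium Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy $\rho^{\rm RAND}$ of Anandkumar, Michael, Tang and Swami lets $U$ secondary users share $C$ channels of unknown availability. Each user holds a rank, senses the channel whose upper confidence index has that rank, and redraws the rank after a collision. The policy is designed to give the users distinct ranks, and the known bound on its collisions is logarithmic in time. We ask which ranks the users actually end up with. We prove that, almost surely, the total number of collisions is finite and every user ends with the *same* rank, namely $U$. This yields the exact asymptotic regret, in which neither the exponential factor of the original bound nor the gaps among the $U$ best channels appear. The probability of a collision after slot $n$ decays exponentially in the iterated logarithm of $n$, and this rate cannot be improved in general. The results hold for all $U$ and $C$ under the Kullback–Leibler statistic and under the two original statistics truncated at one. The sample-mean statistic needs no truncation when $U=2$ or $U=C$.

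## I. Introduction

Secondary users in a cognitive network must find the channels that the primary users leave idle most often, and must also avoid one another. One of the earliest policies for doing both without information exchange is $\rho^{\rm RAND}$ [1]. Each user sorts the channels by an upper confidence index and senses the one in position $r$. After a collision it draws a new $r$ uniformly from $\{1,\dots,U\}$.

The analysis in [1] rests on the following picture. The users learn the true order of the channels, and randomization leads them to distinct ranks. Exploration occasionally disturbs the order, and each disturbance costs a burst of collisions. This gives $O(\log n)$ collisions in $n$ slots, with a constant exponential in $U$.

Do the disturbances go on forever? If they do not, which ranks do the users hold in the end?

The answer comes from a side effect of the selection rule. A user of rank $r$ does not sense the $r-1$ channels at the head of its list, so their indices keep growing and tend to stay there. The rank therefore acts as a memory of $r-1$ channels to avoid, whether or not they are the best ones.

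For example, take two users with ranks 1 and 2 on the best and second-best channels. Sooner or later the first user explores the second channel and collides. The channel was free in that slot, so its index rises. If both users now draw rank 2, each has the other's channel at the head of its list, and neither needs to sense it again. We show that a configuration of this kind is always reached.

### A. Our Contributions

First, we prove that collisions stop almost surely. Every user ends with rank $U$ and keeps the other users' channels in its first $U-1$ positions (Theorem 1).

Second, we determine the regret exactly (Theorem 2). For availabilities $\mu_1>\dots>\mu_C$ and the Kullback–Leibler statistic,
$$\lim_{n\to\infty}\frac{R(n)}{\log n}=\sum_{a\le U}\sum_{i>U}\frac{\mu_a-\mu_i}{D(\mu_i,\mu_a)}.$$

Third, we quantify the time to lock in. A collision occurs after slot $n$ with probability $O(e^{-c\log^*n})$, and a lower bound of the same form holds for two users on two channels (Theorem 3).

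*Remark:* The results have some limitations. They are asymptotic, and Theorem 3 shows that lock-in can be far too slow to see in simulations. The expected number of collisions is shown to be $o(\log n)$, but not to be bounded. Finally, we do not prove lock-in for the untruncated sample-mean statistic when $3\le U<C$. Our argument needs a free slot not to lower an index, which can fail for indices above one.

### B. Related Work

The closest work is [1], which introduced the policy on the basis of the index of [2]. Our Lemma 1 adapts its idea of bounding the collisions between successive exceptional slots. Gai and Krishnamachari [6] added lower confidence bounds to the selection rule so that a user of rank $r$ learns the $r$-th best channel. We study the unmodified rule.

Besson and Kaufmann [7] bounded the selections of poor channels under $\rho^{\rm RAND}$ with the Kullback–Leibler index [3], and proposed the policy MCTopM, which has logarithmic regret. They remarked that no policy was then known to have $o(\log n)$ collisions on every instance. Theorem 2 shows that $\rho^{\rm RAND}$ already had this property whenever the availabilities are distinct.

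Other policies stop colliding by design. Musical Chairs [8] fixes the users after an exploration phase. SIC-MMAB [9] and DPE [10] send messages through deliberate collisions, which lets them beat the decentralized lower bounds proposed in [5], [7]. DPE attains the centralized optimum, so our contribution concerns the behavior of $\rho^{\rm RAND}$ and not the best achievable regret. See [11] for a survey. To our knowledge, no sublogarithmic collision bound and no exact regret constant were known for $\rho^{\rm RAND}$.

*Organization & Suggested Reading:* Section II gives the model and Section III recalls known benchmarks. Section IV proves lock-in and computes the regret. Section V gives the lower bound and discusses the number of users. The longer proofs are in the Appendix. The main idea is in Section IV-C.

## II. System Model & Formulation

*Notation:* Let $L_t=\log t$ and $\eta_t=t^{-1/3}$. Let $\log^*n$ be the number of logarithms needed to bring $n$ below one, and let $D$ be the Bernoulli Kullback–Leibler divergence. Constants, including those in $O(\cdot)$, may depend on $U$, $C$, the availabilities and the statistic.

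### A. Sensing & Channel Models

There are $U\ge2$ users and $C\ge U$ channels. Channel $i$ is free in slot $t$ if $W_i(t)=1$. The $W_i(t)$ are independent Bernoulli variables with means $1>\mu_1>\dots>\mu_C>0$. Channels $1,\dots,U$ are *good* and the others are *bad*. Fix $\delta>0$ such that consecutive terms of $1,\mu_1,\dots,\mu_C,0$ differ by at least $10\delta$, and put $K_0=2/\delta^2$.

In each slot every user senses one channel, observes its state, and transmits if it is free. Users transmitting on the same channel collide and learn that they did. A slot is *shared* if two users sense the same channel, free or not. Let $N(n)$ count the shared slots up to $n$, and let $\tau\le\infty$ be the supremum of the shared slots. The number of collisions up to $n$ is at most $UN(n)$.

### B. The Policy and Its Statistic

A user's *record* of a channel is a pair $(m,S)$: it has sensed the channel $m$ times and found it free $S$ times. With $p=S/m$, define
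$$\Lambda(m,S;q)=m\,d(p,q)\,\mathbf 1\{p<q\},\qquad g(m,S;L)=\max\{q\le1:\Lambda(m,S;q)\le L\}.$$
We write $\Lambda(q)$ when the record is clear. The *index* of the channel in slot $t$ is $g(m,S;L_t)$, computed from the record at the start of the slot. We allow three choices of $d$.

- $d=(q-p)^2/2$ gives $\min(1,\,p+\sqrt{2L/m})$, the statistic $g^{\rm MEAN}$ of [1] truncated at one.
- $d=2(q-p)^2$ gives the statistic $g^{\rm OPT}$ of [1] truncated at one.
- $d=D$ gives the Kullback–Leibler statistic [3].

When $U=2$ or $U=C$ we also allow the untruncated statistic $g^{\rm MEAN}=p+\sqrt{2L/m}$, with $d=(q-p)^2/2$.

Under $\rho^{\rm RAND}$, each user first senses every channel once and then takes rank 1. In each later slot it lists the channels by decreasing index and senses the one whose position equals its rank. Ties are broken by a fixed order common to all users. After a collision, each user involved draws a new rank independently and uniformly from $\{1,\dots,U\}$.

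### C. Regret of a Policy

Let $T_{i,j}(n)$ count the slots up to $n$ in which user $j$ senses channel $i$, and let $V_{i,j}(n)$ count those in which it does so alone. The regret is
$$R(n)=\mathbb E[\hat R(n)],\qquad \hat R(n)=n\sum_{a\le U}\mu_a-\sum_{i,j}\mu_iV_{i,j}(n).$$

## III. Benchmarks From Known Results

These results are used only for comparison. Any policy whose regret is $o(n^\alpha)$ for every $\alpha>0$ on every instance satisfies [4]
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\kappa^{\rm CENT}:=\sum_{i>U}\frac{\mu_U-\mu_i}{D(\mu_i,\mu_U)}.$$
The value $U\kappa^{\rm CENT}$ was proposed in [7] as the price of decentralized learning. The coefficient of $\log n$ in the collision bound of [1] for $\rho^{\rm RAND}$ is
$$U^2\binom{2U-1}{U}\sum_{a\le U}\sum_{b>a}\frac{8}{(\mu_a-\mu_b)^2}.\tag{1}$$

## IV. Main Results

We first show that the network regularly passes through well-behaved states. We then show that each such state leads to lock-in with probability bounded away from zero.

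### A. Preliminaries: Properties of the Statistic

**Proposition 1 (Movement of an Index).** There are constants $\beta\in(0,\delta]$, $c_1\in(0,1]$ and $c_2\ge1/\delta$ with the following properties.

- **(P1)** We have $p\le g\le p+\sqrt{2L/m}$, and $g=\phi(p,L/m)$ with $\phi$ nondecreasing in its second argument. While $p,g\in[\delta,1-\delta]$, the derivative $\partial\phi/\partial p$ lies between two positive constants, and one observation changes $g$ by $O(1/m)$. For large $t$, the index of an unsensed channel grows by at most $1/t$ in slot $t$, and by at most $1/(tL_t)$ if it is at most one.
- **(P2)** A free observation does not lower an index that is at most one. It lowers $\Lambda(q)$ by at least $\delta^2$ if $q\le1-\delta$ and the new sample mean lies in $[\delta,q-\delta]$.
- **(P3)** Let $|p-\mu_i|\le\beta$ and $p+\delta\le q<1$. If at most $(\mu_i+\beta)k+x$ of $k$ further observations are free, then $\Lambda(q)$ grows by at least $\theta(\beta k-x)$. Here $\theta=\theta(p,q)\ge\delta$, and $\theta\le c_2$ when $q\le1-\delta$.
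- **(P4)** If $p\le\mu_a-2\delta$ and $|q-\mu_a|\le\delta$ for some channel $a$, then $c_1\le\partial_q\log\Lambda(q)\le c_2$.

*Proof:* See Appendix A. □

### B. Regular and Settled Slots

Call slot $t$ *regular* if $t$ exceeds a suitable constant and, at its start,

1. every user is about to sense a channel that it has sensed at least $K_0L_t$ times;
2. every record of a channel $i$ with $m\ge K_0L_t$ has $|p-\mu_i|\le\delta$;
3. every index of a channel $i$ is at least $\mu_i-\delta$.

Let $X(n)$ count the irregular slots up to $n$.

**Lemma 1 (Irregular and Shared Slots).** Only good channels are sensed in a regular slot. There is an integrable random variable $Y$ with $X(n)\le UCK_0\log n+Y$ for all $n$. Uniformly in $0\le n_0\le n$,
$$\mathbb E[N(n)-N(n_0)]=O\big(1+\mathbb P[\tau>n_0]\log n\big).\tag{2}$$

*Proof:* See Appendix B. □

Call slot $s$ *settled* if, at its start,

- **(S1)** the users are about to sense distinct good channels, called their *homes*, and each has sensed its home at least $s^{0.9}$ times;
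- **(S2)** every record of a channel $i$ has $|S-\mu_im|\le m^{0.6}+L_s^{1/4}$;
- **(S3)** for a user with home $a$, every other channel has index at distance at least $\eta_s$ from $\mu_a$.

For a given user, the good channels other than its home are *foreign*. A settled slot is *locked* if, for every user, the channels ahead of its home are exactly the foreign ones, and each has index at least $\mu_1+\delta$.

**Lemma 2 (Existence of Settled Slots).** The interval $[n,2n]$ contains a settled slot with probability $1-O(1/\log n)$.

*Proof:* See Appendix C. □

### C. A Route to Lock-in

Fix a large settled slot $s$ and condition on the past. All estimates below are uniform over such pasts. For each user we define an auxiliary *solo process*, independent of those of the other users. It starts from the user's records and maintains a set $F$ of channels to avoid.

> **Solo process of a user with home $a$.**
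>
> *Init:* $F\leftarrow$ the channels ahead of $a$ in slot $s$.
>
> *Loop:* Sense the leading channel outside $F$.
> - If it is the home or a bad channel, take a fresh Bernoulli observation.
> - If it is foreign, call the slot a *visit* and record the channel as free. Then set $F\leftarrow\emptyset$ if $F$ contains a bad channel. Otherwise add the visited channel to $F$.

The set $F$ never contains the home and has at most $U-1$ elements. It is emptied at most once, so there are at most $U$ visits. The process is *faithful* if $F$ fills the first $|F|$ positions of the list in every slot. A faithful process makes the choices of a user of rank $|F|+1$.

The user is *away* when it does not sense its home. An *absence* is a maximal run $u,\dots,v-1$ of such slots. Let $\mathcal E$ be the event that the following hold.

- **(E1)** For each user, each home or bad channel $i$, and each $k$, the sum of the first $k$ fresh observations is within $k^{0.6}+L_s^{1/4}$ of $\mu_ik$.
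- **(E2)** No two users are away in the same slot.
- **(E3)** For each absence, any two records held by that user's non-home channels in slots $u,\dots,v$ have indices that compare in the same way at all of $L_u,\dots,L_v$.

**Lemma 3 (Separation).** $\mathbb P[\mathcal E]=1-O(1/\log s)$.

*Proof:* See Appendix D. □

Faithfulness can fail if a run of free slots carries a bad channel past a member of $F$. To exclude this, put
$$c_3=\frac{c_1\delta\beta}{4c_2},\qquad K=\frac2{c_3},\qquad \epsilon=\frac{c_3}{2c_2}.$$
Call a sequence $\zeta_1,\zeta_2,\dots$ of states of channel $i$ *tame* if
$$\zeta_{k+1}+\dots+\zeta_{k+k'}\le(\mu_i+\beta)k'+\epsilon(k-K)^+\qquad\text{for all }k\ge0,\ k'\ge1.\tag{3}$$
Let each solo process read each bad channel from an i.i.d. sequence drawn in advance. It starts new sequences in slot $s$, after each visit, and in the first home slot after each visit. This uses at most $2U+1$ sequences per user and bad channel, and does not change the law of the process. Let $\mathcal T$ be the event that all these sequences are tame.

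**Lemma 4 (Faithfulness).** $\mathbb P[\mathcal T]$ is a positive constant. On $\mathcal T\cap\mathcal E$, all solo processes are faithful. If $s$ is locked, they are faithful on $\mathcal E$.

*Proof:* See Appendix E. □

**Lemma 5 (Coupling).** There is a constant $p_0>0$ and a coupling of the network with the solo processes such that the following event $\mathcal G$ has probability at least $p_0$: the event $\mathcal E$ holds, all solo processes are faithful, and each user follows its solo process forever with rank $|F|+1$. If $s$ is locked, then $\mathbb P[\mathcal G]=1-O(1/\log s)$.

*Proof:* If some solo process takes a fresh observation of channel $i$ in slot $t$, let $W_i(t)$ be that observation, using the lowest-numbered such user. Otherwise draw $W_i(t)$ independently. The source of $W_i(t)$ is determined by the past, so these variables have the correct joint law. Give each user an independent uniform rank in every slot, to be used if it collides.

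Consider the slots in which exactly one solo user is away and that user is visiting. There are at most $U^2$ of them. Let $\mathcal B$ be the event that, in each one,

- the user whose home is visited observes a free state and draws its current rank;
- the visitor draws $|F|+1$ for its updated $F$.

Given the past and all the bad-channel sequences, each such slot meets these requirements with probability at least $\mu_U/U^2$. Hence
$$\mathbb P[\mathcal T\cap\mathcal B\cap\mathcal E]\ge\mathbb P[\mathcal T]\,(\mu_U/U^2)^{U^2}-O(1/\log s).$$
On this event, (E2) shows that the visits are the only shared slots. By Lemma 4 and induction on $t$, the network follows the solo processes. If $s$ is locked there are no visits, and $\mathcal E$ alone suffices. □

### D. Lock-in and Regret Under $\rho^{\rm RAND}$

**Theorem 1 (Lock-in at Rank $U$).** There is $c>0$ such that
$$\mathbb P[\tau>n]=O(e^{-c\log^*n}).$$
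In particular, the total number of collisions is almost surely finite. Moreover, almost surely there is a bijection $j\mapsto a_j$ from the users to the good channels with the following properties.

1. From some slot on, every user $j$ has rank $U$, and the good channels other than $a_j$ fill the first $U-1$ positions of its list.
2. For every bad channel $i$, $\;T_{i,j}(n)/\log n\to1/d(\mu_i,\mu_{a_j})$.

*Proof:* In a solo process started at $s$, a foreign channel has $m\le s+U$. Its index is therefore at least $\mu_1+\delta$ once $L_t\ge(s+U)\,d(0,\mu_1+\delta)$. By (T2) and (T3) in Appendix D, on $\mathcal E$ the user is at home within $L_t^2$ further slots, with home index below $\mu_1+\delta$. At that point $F$ must be the set of all foreign channels, and visits cease.

Hence there is a constant $\alpha\ge1$ such that, if $s\le2n$ and $\mathcal G$ holds, then from slot $e^{\alpha n}$ on no slot is shared, every settled slot is locked, and property 1 holds.

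Take $n_1$ large and $n_{k+1}=\lceil e^{\alpha n_k}\rceil$. Let $s_k$ be the first settled slot in $[n_k,2n_k]$. Let $u_k$ be the probability that $s_k$ does not exist or is not locked. Let $v_k$ be the probability that $s_k$ does not exist or that $\mathcal G$ fails for the coupling started there. Lemmas 2 and 5 give
$$v_k\le(1-p_0)u_k+O(1/\log n_k),\qquad u_{k+1}\le v_k+O(1/\log n_{k+1}).$$
Thus $v_k$ decays geometrically. Since $\mathbb P[\tau>n_{k+1}]\le v_k$ and $\log^*n_k\le k+O(1)$, the tail bound follows. Since $v_k\to0$, property 1 holds almost surely.

It suffices to prove property 2 on $\mathcal G$. There the home index $g_a$ tends to $\mu_a$. The user is at home in some slot $t\in[n-L_n^2,n]$, in which the record of $i$ satisfies $m\,d(p,g_a)\ge L_t$. Hence $m\to\infty$ and $p\to\mu_i$, which gives the lower limit. In the last slot up to $n$ in which $i$ is sensed, $m\,d(p,g_a)\le L_n$, which gives the upper limit. □

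**Theorem 2 (Exact Regret).** We have $\mathbb E[N(n)]=o(\log n)$ and
$$\lim_{n\to\infty}\frac{R(n)}{\log n}=\kappa:=\sum_{a\le U}\sum_{i>U}\frac{\mu_a-\mu_i}{d(\mu_i,\mu_a)}.\tag{4}$$
Also $\hat R(n)/\log n\to\kappa$ almost surely. For $g^{\rm MEAN}$, each term in (4) equals $2/(\mu_a-\mu_i)$.

*Proof:* Divide (2) by $\log n$, let $n\to\infty$, and then let $n_0\to\infty$. Since $\tau<\infty$ almost surely, this gives the first claim. By Theorem 1, almost surely
$$\hat R(n)=\sum_j\sum_{i>U}(\mu_{a_j}-\mu_i)\,T_{i,j}(n)+O(1),$$
with a random $O(1)$ term, so $\hat R(n)/\log n\to\kappa$.

A regular unshared slot contributes no regret. Hence $0\le\hat R(n)\le U(X(n)+N(n))$. By Lemma 1 and the first claim, $\hat R(n)/\log n$ is at most a constant plus a variable that tends to zero in mean. The expectations therefore converge. □

*Remark:* Lemma 3 of [1] asserts that the expected number of slots in which some user misorders its top $U$ channels is $O(\log n)$. By Theorem 1 this number is asymptotic to $n$, because the user with home 1 eventually keeps that channel in position $U$. For $U=2$ this is a counterexample in exactly the setting of [1]. The logarithmic upper bound on regret claimed there is nevertheless true. It follows from our Lemma 1, whose proof covers the untruncated $g^{\rm MEAN}$ for all $U$ and $C$.

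## V. Lower Bound & Effect of Number of Users

### A. Lower Bound on the Time to Lock-in

Suppose a user has spent about $s$ slots on a channel and then moves to a better one. It does not explore the old channel again until time $e^{\Omega(s)}$. Each exchange of channels therefore postpones lock-in by one exponentiation.

**Theorem 3 (Slow Lock-in).** For $U=C=2$, there is $c'>0$ such that $\mathbb P[\tau>n]=\Omega(e^{-c'\log^*n})$.

*Proof:* See Appendix F. □

In this case $\tau$ is almost surely finite, yet every fixed iterate of the logarithm of $\tau$ has infinite mean.

### B. Behavior with Number of Users

Unlike (1), the constant (4) has no combinatorial factor. It also stays bounded as two good channels approach each other. The cost of random reallocation thus disappears from the leading term of the regret.

For the Kullback–Leibler statistic, $(q-p)/D(p,q)$ strictly decreases in $q>p$, because $D(p,\cdot)$ is strictly convex and vanishes at $p$. Hence, whenever $C>U$,
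$$\kappa^{\rm CENT}<\kappa<U\kappa^{\rm CENT}.$$
So $\rho^{\rm RAND}$ does strictly better than the price of decentralization proposed in [7], without a signaling protocol. For the example of [1], with $U=4$ and availabilities $0.1,\dots,0.9$, the three constants are approximately $11.1$, $25.4$ and $44.4$.

## VI. Conclusion

Under $\rho^{\rm RAND}$ the users eventually stop colliding. They do so by holding a common rank and permanently disagreeing about the order of the channels. This description gives the exact regret of the policy and an iterated-logarithm tail for its last collision. It remains open whether the expected total number of collisions is finite, and whether lock-in holds for the untruncated statistic when $3\le U<C$.

## Appendix

### A. Proof of Proposition 1

Each $d$ is convex in each argument and has the form $\psi(p)-\psi(q)-\psi'(q)(p-q)$ with $\psi''\ge1$. For $p<q$, put $\theta=\psi'(q)-\psi'(p)\ge q-p$. Then
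$$\partial_pd=-\theta,\qquad \partial_qd=\psi''(q)(q-p),\qquad (q-p)^2/2\le d\le\theta\,(q-p).$$
Compactness gives (P4) and the upper bound on $\theta$ in (P3).

The function $\phi(p,\cdot)$ is the inverse of $d(p,\cdot)$ on $q\ge p$, possibly truncated. It is concave with $\phi(p,0)=p$, so
$$0\le\phi(p,\lambda z)-\phi(p,z)\le(\lambda-1)\big(\phi(p,z)-p\big)\qquad(\lambda\ge1).\tag{5}$$
Also $\partial_p\phi=\theta/(\psi''(q)(q-p))$ at $q=\phi<1$. These facts give (P1).

The function $d^+(p,q)=d(p,q)\mathbf 1\{p<q\}$ is convex in $p$. For $q\le1$ it vanishes at $p=1$, so $\Lambda(m+1,S+1;q)\le\Lambda(m,S;q)$. This is the first part of (P2).

For $0<p<q<1$, the tangent line of $d^+$ at $p$ gives
$$\Lambda(m+k,S+\sigma;q)\ge\Lambda(m,S;q)+k\,d(p,q)-\theta(\sigma-kp).\tag{6}$$
Apply (6) at the new record with $k=\sigma=-1$. It shows that a free observation lowers $\Lambda(q)$ by at least $\theta(1-q)$, which completes (P2).

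Finally, $d/\theta$ is bounded away from zero on $\{p\ge\delta,\ p+\delta\le q<1\}$. It equals $(q-p)/2$ in the quadratic cases. For $D$ it is continuous and positive, and tends uniformly to $1-p$ as $q\to1$. Choose $\beta\le\delta$ with $d/\theta\ge3\beta$ on this set. Then (6) gives (P3). □

### B. Proof of Lemma 1

A user's successive observations of a channel are i.i.d. Condition 1 of regularity fails in at most $UCK_0\log n$ slots up to $n$, apart from initialization. By Hoeffding's inequality, condition 2 fails in slot $t$ with probability $O(t^{-4})$.

For condition 3, Pinsker's inequality gives $d\le D$. By compactness there is $\gamma>0$ with
$$D(p,\mu_i)\ge(1+\gamma)\,d(p,\mu_i-\delta)+\gamma\qquad(0\le p\le\mu_i-\delta).$$
An index below $\mu_i-\delta$ therefore forces $p<\mu_i$ and $mD(p,\mu_i)\ge(1+\gamma)L_t+\gamma m$. By Chernoff's bound, this has probability at most $\sum_mt^{-1-\gamma}e^{-\gamma m}$. Both failure probabilities are summable in $t$, which gives $Y$.

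In a regular slot, a record with $m\ge K_0L_t$ has index in $I_i=[\mu_i-\delta,\mu_i+2\delta]$. The first $U$ indices of each user are at least $\mu_U-\delta$, so only good channels are sensed.

Between consecutive regular slots no index moves by more than $3\delta$, and hence neither does the $r$-th largest index. The intervals $I_i$ are at least $7\delta$ apart. Therefore *a user that keeps its rank across two consecutive regular slots keeps its channel*.

Call a regular shared slot a *success* if the next slot is irregular or unshared. Given the past, a regular shared slot is a success with probability at least $(\mu_C/U)^U$. To see this, let all shared channels be free. Each colliding user can choose among $U$ channels and has only $U-1$ other users to avoid. So the new ranks can be chosen one by one to leave every colliding user alone. The remaining users keep their distinct channels unless the next slot is irregular.

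A regular unshared slot is followed by an unshared or irregular one. Hence any two successes have an irregular slot between them, and the number of successes in $(n_0,n]$ is at most $(X(n)+1)\mathbf 1\{\tau>n_0\}$. The same bound holds for the irregular shared slots in $(n_0,n]$. Taking expectations gives (2). □

### C. Proof of Lemma 2

For partial sums $\Sigma_k$ of i.i.d. Bernoulli variables with mean $\mu$, Hoeffding's inequality gives
$$\mathbb P\big[\exists k:|\Sigma_k-\mu k|>k^{0.6}+x\big]\le\sum_{k\ge x}2e^{-2k^{0.2}}=O(x^{-4}).\tag{7}$$
By (7), Lemma 1 and Markov's inequality, two things hold with probability $1-O(1/\log n)$. Condition (S2) holds throughout $[n,2n]$, and at most $\log^2n$ slots up to $2n$ are irregular or shared.

Then $[n,2n]$ contains a run of $n/(2\log^2n)$ regular unshared slots. No user changes channel during the run, so (S1) holds after its first $\lceil(2n)^{0.9}\rceil$ slots.

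Within the run, only records with $m<K_0\log 2n$ can violate (S3). There are $O(\log^2n)$ possible such records. Each has index within $\eta_n$ of a given $\mu_a$ only while
$$\Lambda(\mu_a-\eta_n)\le L_t\le\Lambda(\mu_a+\eta_n).$$
This interval has length $O(\eta_n\log n)$. So (S3) fails in only $O(n^{2/3}\log^3n)$ slots of the run, and the run contains a settled slot. □

### D. Proof of Lemma 3

Here and in Appendix E, $o(1)$ refers to $s\to\infty$, uniformly in $t\ge s$. By (7), (E1) has probability $1-O(1/\log s)$.

Fix a user with home $a$ that satisfies (E1), and write $g_i(t)$ for its indices. All its records satisfy $|S-\mu_im|\le2m^{0.6}+2L_s^{1/4}+U$. This has three consequences.

- **(T1)** Records with $m\ge\sqrt{L_s}$ have $p=\mu_i+o(1)$. All other records have index above $\mu_1+\delta$, since $\Lambda(\mu_1+2\delta)=O(m)$. In particular, a non-home channel with index at most $\mu_a+\delta$ has $p=\mu_i+o(1)\le\mu_a-2\delta$.
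- **(T2)** A bad channel with $m\ge K_0L_t$ is behind the home. Hence the user is away in $O(L_t)\le L_t^2$ of the slots $s,\dots,t$.
- **(T3)** The home record therefore has $m\ge t^{0.9}/2$, and $|g_a(t)-\mu_a|\le\eta_t/3$.

By (S3), (T3) and (P1), the user stays at home until slot $s+\sqrt s$. We claim that, for every later $t$,
$$\mathbb P[\text{the user satisfies (E1) and is away in slot }t]\le t^{-1/5}.\tag{8}$$

Call a record *reachable at $t$* if it results from one of the user's non-home records at $s$ by at most $L_t^2$ observations. There are $O(L_t^4)$ such records.

Let $u<t$ be the last home slot, and let $y$ be the channel sensed in slot $u+1$. Then $g_y(u)\le g_a(u)$ and $g_a(u+1)\le g_y(u+1)$. By (P1),
$$0\le g_a(u)-g_y(u)\le O(1/m),\tag{9}$$
where $m$ is the home count.

By (T2), there are $O(L_t^8)$ choices for $u$, the record of $y$, and the number $w$ of fresh home observations before $u$. Every choice has $w\ge t-s-O(L_t^2)=\Omega(\sqrt t)$. Fix one. Since $\partial_p\phi$ is bounded below, (9) confines the sum of the first $w$ home observations to $O(1)$ values. This sum is binomial, so the probability is $O(w^{-1/2})=O(t^{-1/4})$. A union bound proves (8).

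Now let $Z$ be a set of slots, independent of the user, with $|Z\cap[s,t]|\le L_t^9$ for all $t$. Summing (8) over the intervals $[2^ks,2^{k+1}s)$ gives
$$\mathbb P[\text{the user satisfies (E1) and is away in some slot of }Z]=O(s^{-1/6}).\tag{10}$$
Taking $Z$ to be the away slots of another user that satisfies (E1) gives (E2).

For (E3), consider two distinct records. If their indices equal $q$ and truncation is not active, then
$$m\,d(p,q)=m'd(p',q)=L.$$
The first equation has at most two roots $q$. In the quadratic cases it is a nonzero polynomial equation of degree at most two. For $D$ it reads $b_1\log q+b_2\log(1-q)=b_3$ with $(b_1,b_2)\ne0$, and the left side has at most one critical point. Each root determines $L$. The set of $L$ at which two truncated indices both equal one is empty or a half-line. So the comparison of two records changes only $O(1)$ times as $L$ grows.

Let $Z$ consist of the slots $t$ such that two records reachable at $t$ compare differently at $L_t$ and $L_{t+1}$. This set is deterministic, and $|Z\cap[s,t]|=O(L_t^8)$. By (T2), the records held during an absence and at its end are all reachable at its first slot. Hence (10) gives (E3). □

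### E. Proof of Lemma 4

*Probability of $\mathcal T$.* By Hoeffding's inequality, (3) fails for a given $k$ and some $k'$ with probability $O(e^{-4\beta\epsilon(k-K)^+})$. Choose an integer $K'>K$ such that (3) holds for all $k\ge K'$ with probability at least $1/2$. Independently, the first $K'$ terms vanish with positive probability. When both events occur, (3) also holds for $k<K'$, because $\epsilon\le\beta$. The number of sequences is bounded and they are independent, so $\mathbb P[\mathcal T]$ is a positive constant.

Now assume $\mathcal E$ and fix a user with home $a$. Write $\ell=\Lambda(\mu_a)$. For records with $p\le\mu_a-2\delta$, (P4) gives
$$g(t)\le\mu_a+\eta_t\ \Rightarrow\ \ell\ge L_t-o(1),\qquad g(t)\ge\mu_a-\eta_t\ \Rightarrow\ \ell\le L_t+o(1).\tag{11}$$

*A visited channel has index at most one.* Only the untruncated statistic needs an argument. There $U=2$ or $U=C$, so $F$ never contains both a foreign and a bad channel. Hence no foreign channel ever leaves $F$. A visited channel was therefore outside $F$, and behind the home, in the last home slot. Since then, $O(L_t)$ slots have passed and it has been sensed at most once. Its index is at most $\mu_a+o(1)<1$.

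*Members of $F$ stay above the home.* We show that
$$g_f(t)\ge\mu_a+\eta_t\qquad(f\in F).\tag{12}$$
This holds at $s$ by (S3) and (T3), and it persists while $f$ is unsensed. Suppose $f$ is added after a visit in slot $t$. If $g_f(t)\ge\mu_a+\eta_t$, then (P2) gives (12) at $t+1$. Otherwise $|g_f(t)-\mu_a|\le\eta_t$. By (T1), (11) and (P2), the visit then leaves $\ell\le L_t-\delta^2/2$, and (11) again gives (12) at $t+1$.

*Reduction to bad channels.* We prove faithfulness by induction on the slot. By (12) and (T3), the home never passes a member of $F$. If the user is at home in slot $t$, then (P1) shows that $F$ leads in slots $t$ and $t+1$.

During an absence starting at $u$, (E3) lets us compare non-home channels at the fixed value $L=L_u$. Only the sensed channel then moves. A visit preserves faithfulness, because either $F$ becomes empty or the added channel stays ahead of all channels outside $F$ by (P2).

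It remains to consider a maximal run of slots in which bad channels are sensed. Let $y$ be a channel sensed in the run. At the start of the run, let $(m,S)$ be its record, $q$ its index at $L$, and $k$ the number of terms already used from its current sequence. We show that, on $\mathcal T$, the channel $y$ passes no member of $F$.

**Case 1: $k\le K$.** It suffices to show that the index of $y$ does not exceed $q$.

If $q\ge1$, this is trivial for a truncated statistic. For the untruncated one, $q\ge1$ is possible only just after $F$ has been emptied, so there is nothing to pass. Assume then that $q<1$. By (3), the next $k'$ observations of $y$ include at most $(\mu_y+\beta)k'$ free ones.

Suppose $m\ge\sqrt{L_s}$. Since $y$ is sensed, $q\ge\mu_a-o(1)$. By (T1) and (P3) with $x=0$, the value $\Lambda(q)$ stays above $L$ after each observation, as required.

Suppose $m<\sqrt{L_s}$. Then $q<1$ forces $d=D$. With $\lambda=-\log(1-q)$ and $H$ the binary entropy,
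$$\Lambda(q)=(m-S)\lambda-S\log q-mH(p).$$
Since $L=\Lambda(q)\le m\lambda$, we have $\lambda\ge\sqrt L$. The next $k'$ observations include at least $\delta k'$ busy ones, and the count stays below $L^2$. The new sample mean is thus at most $1-L^{-2}<q$. Each observation raises $mH(p)$ by at most $\log(eL^2)$. So $\Lambda(q)$ grows by at least $k'(\delta\sqrt L-\log(eL^2))>0$.

**Case 2: $k>K$.** Then the run starts at $u$, directly after a home slot. The current sequence was started in a home slot $s'$, and $F$ has not changed since. The index of $y$ is at most $\mu_a+\eta_t$ at both $t=s'$ and $t=u$.

By (11), $\ell_y\ge L_{s'}-1$ in slot $s'$, and $\ell_y\le L_u+1$ just before the $k$-th term was read. Hence (3) and (P3) give
$$\Delta:=L_u-L_{s'}\ge\delta\beta(k-1)-2\ge\delta\beta k/2.$$
Put $h=\Delta/(c_2L_u)\le\delta$.

Every $f\in F$ has $g_f(u)>\mu_a+h$. Otherwise (T1) and (P4) would give $\ell_f\ge L_ue^{-c_2h}\ge L_{s'}$, contradicting (12) at $s'$.

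On the other hand, (11), (3) and (P3) show that throughout the run
$$\ell_y\ge L_u-1-c_2\epsilon k>L_u-c_3k.$$
If the index of $y$ reached $\mu_a+h$, then (P4) would give
$$\ell_y\le L_ue^{-c_1h}\le L_u-\frac{c_1\Delta}{2c_2}\le L_u-c_3k,$$
a contradiction. This proves faithfulness on $\mathcal T\cap\mathcal E$.

*Locked slots.* Here there are no visits, and every member of $F$ has index at least $\mu_1+\delta$. A bad channel starts each absence with index at most $\mu_a+o(1)$. During the absence $L/m$ does not increase, and $p$ changes by $o(1)$ by (T1). By (P1), its index stays at most $\mu_a+o(1)$, so tameness is not needed. □

### F. Proof of Theorem 3

Call a record of channel $i$ *$x$-accurate* if $|p-\mu_i|\le x$. Fix a large constant $m_*$. Call $s$ a *handover slot* if the users can be named A and B so that, at its start,

- A has rank 1, sensed channel 1 in slot $s-1$, and is about to sense channel 2;
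- B has rank 2 and is about to sense channel 2;
- A's record of channel 1 and B's record of channel 2 are $\beta/4$-accurate, with $m\ge s/2$;
- the other two records are $\beta/2$-accurate, with $m\ge m_*$.

*A first handover.* Every finite sequence of states and draws has positive probability, so it suffices to exhibit one that leads to an arbitrarily late handover slot.

Let all states during initialization be free, so that the two users have equal records. Choose later observations so that every record has $S=\lceil\mu_im\rceil$. At successive collisions, give both users the rank that points to channel 1 and to channel 2 alternately. The users move together and collide at bounded intervals, so all counts grow linearly.

At a late collision, give them ranks 1 and 2, and continue each user's observations by the same rule. The first slot in which the rank-1 user senses channel 2 is a handover slot.

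*From one handover to the next.* Let $s$ be a large handover slot. Let channel 2 be free in slot $s$, and let both users draw rank 1. Then B moves to channel 1. Let channel 2 be busy until A returns to channel 1.

This takes $O(1)$ slots. To see this, let $q$ be A's index of channel 1 in slot $s$. Its index of channel 2 is at most $q+O(1/s)$ by (P1), so that record has $\Lambda(q)\ge L_s-1$ by (P4). By (P3) with $x=1$, a bounded number $k$ of observations makes $\Lambda(q)>L_{s+k}$.

When A returns, let channel 1 be free, and let A draw rank 2 and B draw rank 1. By (P1) and (5), this observation raises A's index of channel 1 by $\Omega(1/s)$. Its other index grows by $O(1/(sL_s))$. So A senses channel 2 in the next slot $s_1$. The outcomes prescribed so far have probability bounded below.

Now require the states of channel 2 from $s_1$ on to be tame. Also require the partial sums of both channels from $s_1$ on to stay within $k^{0.6}+\sqrt{m_*}$ of their means. By (7) and Appendix E, these requirements have probability bounded below when $m_*$ is large.

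Let $q_1$ be A's index of channel 1 at $s_1$. By (P3), after $k\ge1$ further observations A's record of channel 2 has
$$\Lambda(q_1)\ge L_{s_1}+\delta\beta k>L_{s_1+k}.$$
So channel 2 stays second on A's list, and A remains there.

Meanwhile B remains on channel 1, with a $\delta$-accurate record, until its index of channel 2 takes the lead in some slot $s'$. This slot is finite, because that index eventually exceeds $\mu_1+2\delta$. That index is also at most $\mu_2+\delta+\sqrt{4L_t/s}$, so $s'\ge e^{\delta^2s}$. The accuracy and count conditions then hold at $s'$ with the roles exchanged, so $s'$ is a handover slot.

Thus each large handover slot $s$ is followed, with probability bounded below, by another at time at least $e^{\delta^2s}$. After $\log^*n+O(1)$ repetitions the time exceeds $n$. Handover slots are shared, which proves the theorem. □
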